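# A one-inequality convergence proof for regularized decomposition of block-structured robust optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the convergence of the regularized cutting-plane method of van Ackooij, Lebbe and Malick, whose master problems are solved inexactly over a compact, possibly nonconvex set. Under their assumptions (bounded subgradients, no infinite run of feasibility cuts, positive tolerance), we obtain finite termination from one inequality between the predicted decreases at two iterations. No separate analysis of serious and null steps is needed. Their result also asserts an accuracy bound for the last trial point. This assertion is false as stated, as one-dimensional examples show. We prove the announced bound with two corrections, neither of which can be omitted: the output is the last stability center, and the duality gap is that of the unregularized master problem.

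**Keywords** Robust optimization · cutting-plane methods · bundle methods · inexact master problems · finite termination.

**Mathematics Subject Classification** 90C25 · 49M27 · 65K05

## 1 Introduction

### 1.1 Robust block-structured optimization

The problem studied in [9] is

$$
F^*:=\inf_{x\in X}F(x),\qquad F:=f+\Psi,\qquad f(x):=\sum_{i=1}^p f_i(x_i),\qquad \Psi(x):=\sup_{d\in\mathcal D}\psi(x,d). \tag{1}
$$

Here $X=X_1\times\dots\times X_p\subset\mathbb R^n$ is compact, each $f_i$ is finite and convex, and each $\psi(\cdot,d)$ is convex with values in $\mathbb R\cup\{+\infty\}$. A point $x\in X$ is *$\varepsilon$-optimal* if $F(x)\le F^*+\varepsilon$.

The method of [9] replaces $\Psi$ by a cutting-plane model, adds a proximal term, and decomposes the resulting master problem by duality. A heuristic then supplies a trial point, about which we know only that it lies in $X$.

The main convergence result, [9, Proposition 2], makes two assertions under assumptions (A1) and (A2) recalled below. The first is that the method stops for every tolerance $\delta_{\rm stop}>0$. The second is that its last trial point is optimal up to $\delta_{\rm stop}$ plus the last duality gap. Throughout, we refer to the statements and numbering of the HAL version of [9].

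### 1.2 Cutting-planes, serious steps, and null steps

Convergence proofs for bundle methods usually have two parts: one for serious steps, which move the stability center, and one for null steps, which do not. See the textbook [3] and the quantitative analyses [1, 2, 5]. These analyses use the optimality conditions of a convex master problem, which heuristic trial points need not satisfy.

The proof in [9] avoids those conditions but keeps the two parts. It first bounds the number of serious steps, using a lower bound on $F$. It then excludes an infinite tail of null steps by two passages to the limit, using continuity of $\Psi$. The shortest alternative we know from classical tools replaces the second part by Kelley's argument [4], recalled in Section 2.2: trial points with a large model error are separated from each other. This still leaves two finiteness arguments, one for each kind of step.

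### 1.3 Contributions and outline of the article

Our proof rests on the inequality

$$
\delta^k\le m\,\delta^j+L\,\|x^{k+1}-x^{j+1}\|\qquad(j<k),
$$

valid whenever iteration $j$ produced an optimality cut. Here $\delta^k$ is the predicted decrease, $m\in(0,1)$ is the descent parameter, and $L$ is a Lipschitz constant of the models. Along a convergent subsequence it gives $\bar\delta\le m\bar\delta$, and termination follows. Serious steps are never counted, and no lower bound on $F$ or continuity of $\Psi$ is used.

Comparing two nearby trial points is Kelley's idea [4], and a contraction by the factor $m$ already appears, for a fixed center, in the null-step argument of [9]. Our observation is that the comparison survives any number of changes of center, so that it proves termination by itself. We are not aware of an earlier proof along these lines.

We thus prove the termination assertion of [9, Proposition 2] in full. Its accuracy assertion, which the proof in [9] does not address, is false as written. We prove it for the final stability center and the unregularized gap, with the same constant and the same iterations. We also give the bound that holds for the regularized gap.

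Section 2 presents the algorithms and the proofs, which use no result of [9]. Section 3 contains the counterexamples.

## 2 (Regularized) cutting-plane methods

### 2.1 Cutting-plane models

At a point $x^\ell\in X$, the oracle returns an affine function $c_\ell$ of one of two kinds.

- If $x^\ell\in\operatorname{dom}\Psi$, it returns an *optimality cut* $c_\ell(x)=\Psi(x^\ell)+\langle g^\ell,x-x^\ell\rangle$, with $g^\ell\in\partial\Psi(x^\ell)$.
- Otherwise it returns a *feasibility cut*, with $c_\ell(x^\ell)>0$ and $c_\ell\le0$ on $\operatorname{dom}\Psi$.

As in [9], all cuts are kept, and the initial points include a feasible point $x^1\in X\cap\operatorname{dom}\Psi$. Let $\mathcal O_k$ and $\mathcal F_k$ index the optimality and feasibility cuts available when iteration $k$ begins, and set

$$
\check\Psi_k:=\max_{\ell\in\mathcal O_k}c_\ell,\qquad \check F_k:=f+\check\Psi_k .
$$

Iteration $k$ calls the oracle at a trial point $x^{k+1}$. We call it an *optimality iteration* if $x^{k+1}\in\operatorname{dom}\Psi$. The assumptions of [9] are the following.

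- **(A1)** The algorithm does not produce an infinite run of consecutive feasibility cuts.
- **(A2)** There is a constant $C$ with $\|g^\ell\|\le C$ for all optimality cuts.

By (A1), a run that never stops has infinitely many optimality iterations.

A finite convex function on $\mathbb R^n$ is Lipschitz on every compact set [7, Theorem 10.4]. Let $L_f$ be a Lipschitz constant of $f$ on $X$, and put $L:=L_f+C$. By (A2), $\check\Psi_k$ is a maximum of $C$-Lipschitz functions. Each of them lies below $\Psi$ and touches it at the point where it was generated. Hence

$$
\check F_k\ \text{ is $L$-Lipschitz on }X,\qquad \check F_k(x^\ell)=F(x^\ell)\quad\text{for }\ell\in\mathcal O_k. \tag{2}
$$

The master problem minimizes $\check F_k$ over the points of $X$ satisfying the feasibility cuts. Its regularized version adds $q_k(x):=\|x-\hat x^k\|^2/(2t_k)$ to the objective, where $\hat x^k$ is the stability center and $t_k>0$. A multiplier $\mu\ge0$, indexed by $\mathcal O_k\cup\mathcal F_k$, is *admissible* if $\sum_{\ell\in\mathcal O_k}\mu_\ell=1$. The two dual functions are

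$$
\Theta_k(\mu):=\min_{x\in X}\Big\{f(x)+\sum_\ell\mu_\ell c_\ell(x)\Big\},\qquad
\Theta_k^R(\mu):=\min_{x\in X}\Big\{f(x)+\sum_\ell\mu_\ell c_\ell(x)+q_k(x)\Big\}.
$$

Both split into $p$ block subproblems. For admissible $\mu$ and $y\in X\cap\operatorname{dom}\Psi$, we have $\sum_\ell\mu_\ell c_\ell(y)\le\Psi(y)$. This gives weak duality:

$$
\Theta_k(\mu)\le F^*,\qquad \Theta_k^R(\mu)\le F(y)+q_k(y). \tag{3}
$$

Given a trial point $x^{k+1}$ and an admissible multiplier $\mu^{k+1}$, the corresponding gaps are

$$
\Delta_k:=\check F_k(x^{k+1})-\Theta_k(\mu^{k+1}),\qquad
\Delta_k^R:=\check F_k(x^{k+1})+q_k(x^{k+1})-\Theta_k^R(\mu^{k+1}).
$$

In [9], the single symbol $\Delta_k^A$ stands for $\Delta_k$ in Section 3.2 and for $\Delta_k^R$ in Section 3.3.

### 2.2 Cutting-plane method

The unregularized method computes $\mu^{k+1}$ and $x^{k+1}\in X$ and adds the cut at $x^{k+1}$. It stops when $\Psi(x^{k+1})-\check\Psi_k(x^{k+1})\le\delta_{\rm stop}$. Its convergence result, [9, Proposition 1], holds as stated. We include Kelley's argument for comparison; it is not used afterwards.

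**Proposition 1 (Convergence without regularization)** *Under (A1) and (A2), and for $\delta_{\rm stop}>0$, the unregularized method stops at some iteration $k$, and $x^{k+1}$ is $(\Delta_k+\delta_{\rm stop})$-optimal.*

*Proof* For optimality iterations $j<k$, the subgradient inequality at $x^{k+1}$ gives

$$
\Psi(x^{k+1})-\check\Psi_k(x^{k+1})\le\Psi(x^{k+1})-c_{j+1}(x^{k+1})\le\langle g^{k+1}-g^{j+1},x^{k+1}-x^{j+1}\rangle\le 2C\|x^{k+1}-x^{j+1}\|.
$$

In a run that never stops, compactness of $X$ provides such a pair with right-hand side at most $\delta_{\rm stop}$, a contradiction. At termination, $F(x^{k+1})\le\check F_k(x^{k+1})+\delta_{\rm stop}\le F^*+\Delta_k+\delta_{\rm stop}$ by (3). □

### 2.3 Regularized cutting-plane method

The regularized method of [9] has the following form.

- **(Step 0: Initialization)** Choose $m\in(0,1)$, $\delta_{\rm stop}>0$ and $t_1>0$. Build the initial model, and set $\hat x^1=x^1$ and $k=1$.
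- **(Step 1: Lagrangian dual)** Compute an admissible $\mu^{k+1}$ by approximately maximizing $\Theta_k^R$.
- **(Step 2: Primal recovery)** Produce $x^{k+1}\in X$, and set $\delta^k:=F(\hat x^k)-\check F_k(x^{k+1})$.
- **(Step 3: Oracle call)** Add the cut at $x^{k+1}$.
- **(Step 4: Descent condition)** If
$$
F(x^{k+1})\le F(\hat x^k)-m\delta^k, \tag{4}
$$
set $\hat x^{k+1}=x^{k+1}$ (serious step). Otherwise set $\hat x^{k+1}=\hat x^k$ (null step).
- **(Step 5: Stopping test)** Stop if $\delta^k\le\delta_{\rm stop}$. Otherwise choose any $t_{k+1}>0$, increase $k$, and go to Step 1.

We assume nothing about the accuracy of Steps 1 and 2. By (4), every center lies in $\operatorname{dom}\Psi$, so every $\delta^k$ is finite.

**Lemma 1 (Comparison of predicted decreases)** *Assume (A2). If the method reaches iteration $k$, and $j<k$ is an optimality iteration, then*

$$
\delta^k\le m\,\delta^j+L\,\|x^{k+1}-x^{j+1}\|. \tag{5}
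$$

*Proof* All iterations before $k$ have a positive predicted decrease, so none of them increases the value of $F$ at the center. Hence

$$
F(\hat x^k)\le F(\hat x^{j+1})\le F(x^{j+1})+m\delta^j ,
$$

where the second inequality holds because either $\hat x^{j+1}=x^{j+1}$ or (4) failed at iteration $j$. Subtracting $\check F_k(x^{k+1})$ and using (2), we get

$$
\delta^k\le m\delta^j+\check F_k(x^{j+1})-\check F_k(x^{k+1})\le m\delta^j+L\|x^{k+1}-x^{j+1}\|. \qquad\square
$$

**Proposition 2 (Convergence with regularization)** *Assume (A1) and (A2), and let $\delta_{\rm stop}>0$.*

*(i) The regularized method stops at some iteration $k$.*

*(ii) Its final center $\hat x^{k+1}$ is $(\Delta_k+\delta_{\rm stop})$-optimal. Moreover, for every $y\in X\cap\operatorname{dom}\Psi$,*

$$
F(\hat x^{k+1})\le F(y)+\Delta_k^R+\delta_{\rm stop}+\frac{\|y-\hat x^k\|^2-\|x^{k+1}-\hat x^k\|^2}{2t_k}. \tag{6}
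$$

*Proof* (i) Suppose the method never stops. Then $\delta^k>\delta_{\rm stop}$ for all $k$, and $(\delta^k)$ is bounded above by (5) with $j$ fixed. By (A1) and compactness, there is a sequence of optimality iterations along which $(x^{k+1},\delta^k)$ converges, say to $(\bar x,\bar\delta)$. Applying (5) to consecutive terms of this sequence gives $\bar\delta\le m\bar\delta$. This is impossible, since $\bar\delta\ge\delta_{\rm stop}>0$ and $m<1$.

(ii) By Step 4 and the definition of $\delta^k$, the difference $F(\hat x^{k+1})-\check F_k(x^{k+1})$ equals $\delta^k$ after a null step, and is at most $(1-m)\delta^k$ after a serious step. At termination both numbers are at most $\delta_{\rm stop}$, whatever the sign of $\delta^k$. Thus

$$
F(\hat x^{k+1})\le\check F_k(x^{k+1})+\delta_{\rm stop}.
$$

By (3) and the definitions of the gaps, $\check F_k(x^{k+1})$ is at most $F^*+\Delta_k$, and also at most $F(y)+\Delta_k^R+q_k(y)-q_k(x^{k+1})$. □

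If the last step is serious, then $\hat x^{k+1}=x^{k+1}$ and (ii) applies to the last trial point itself. Computing $\Delta_k$ requires only one evaluation of $\Theta_k$ after the method has stopped. As in [9], the gap is measured by the algorithm but not controlled by it.

### 2.4 Complements

Write $D$ for the diameter of $X$. Inequality (5) also gives an explicit count, by a covering argument like the one used for cutting-set methods in [6]. The count is exponential in $n$ in general, and it holds for arbitrary trial points.

**Corollary 1 (Number of optimality iterations)** *Assume (A2). If $LD\le\delta_{\rm stop}$, the regularized method stops at its first iteration. Otherwise, let $X$ be covered by $N$ sets of diameter at most $(1-m)\delta_{\rm stop}/(2L)$. Then the number of optimality iterations at which the method does not stop is at most*

$$
N\left\lceil\frac{\log(2LD/\delta_{\rm stop})}{\log(1/m)}\right\rceil .
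$$

*Proof* By (2), $\delta^k=\check F_k(\hat x^k)-\check F_k(x^{k+1})\le LD$, which proves the first claim. If optimality iterations $j<k$ have their trial points in the same covering set, then (5) gives

$$
\delta^k-\delta_{\rm stop}/2\le m\,(\delta^j-\delta_{\rm stop}/2).
$$

So if $r$ non-stopping optimality iterations have their trial points in one set, then $\delta_{\rm stop}/2<m^{r-1}LD$. This bounds $r$ by the ceiling above. □

For convex problems with exact master solutions, Proposition 2 recovers the usual a priori estimate for bundle methods.

**Corollary 2 (Exact convex master problems)** *In Proposition 2, suppose also that $X$ is convex and that, at the last iteration, $x^{k+1}$ satisfies the feasibility cuts and $\Delta_k^R=0$. Then $\Delta_k\le D\sqrt{\delta_{\rm stop}/t_k}$.*

*Proof* Put $h:=f+\sum_\ell\mu^{k+1}_\ell c_\ell$. Since $x^{k+1}$ satisfies the feasibility cuts, $h(x^{k+1})\le\check F_k(x^{k+1})$. The equality $\Delta_k^R=0$ then forces $h(x^{k+1})=\check F_k(x^{k+1})$, and shows that $x^{k+1}$ minimizes the convex function $h+q_k$ on $X$. The optimality condition yields

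$$
h(y)\ge\check F_k(x^{k+1})+\tfrac1{t_k}\langle\hat x^k-x^{k+1},\,y-x^{k+1}\rangle\qquad(y\in X).
$$

Taking $y=\hat x^k$, where $h\le F$, gives $\|\hat x^k-x^{k+1}\|^2\le t_k\delta^k\le t_k\delta_{\rm stop}$. Minimizing over $y\in X$ then gives the claim. □

## 3 Examples

We now show that the accuracy assertion of [9, Proposition 2] fails, and that each of our two corrections is needed even when the other is made.

Fix any $m\in(0,1)$, $t=t_1>0$ and $\delta=\delta_{\rm stop}>0$, and put $s:=\sqrt{\delta/t}$. In all the examples, $n=1$, $f=0$, and $\Psi$ is a maximum of one or two affine functions, so (A1) and (A2) hold. The initial model is a single cut, so the only admissible multiplier is $\mu=1$. The master problem is solved exactly, and therefore $\Delta_1^R=0$.

*Example 1 (The regularized gap is not enough).* Let $X=[0,R]$ with $R>2st$. Take $\Psi(x)=sx$ and $\hat x^1=R$. The regularized master problem has the unique solution $x^2=R-st$, and $\delta^1=s^2t=\delta$. The step is serious and the method stops. However,

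$$
F(x^2)-F^*=F(\hat x^2)-F^*=sR-\delta>\delta=\Delta_1^R+\delta_{\rm stop},
$$

and the error grows without bound with $R$. The unregularized gap $\Delta_1=sR-\delta$ reports this error exactly.

*Example 2 (The last trial point can be arbitrarily bad).* Let $X=[0,R]$ with $R=st$, so that $sR=\delta$. For $M>2\delta$, take

$$
\Psi(x)=\max\{sx,\ M(1-2x/R)\},\qquad \hat x^1=R.
$$

The initial model is $\check\Psi_1(x)=sx$. Hence $x^2=0$ and $\delta^1=\delta$, and the method stops with $\Delta_1=\Delta_1^R=0$. Since $F^*\le F(R)=\delta$,

$$
F(x^2)-F^*\ge M-\delta>\delta_{\rm stop}.
$$

The assertion about the trial point thus fails under either reading of $\Delta_k^A$. The step is null, and the center $\hat x^2=R$ is $\delta_{\rm stop}$-optimal, as Proposition 2 guarantees.

*Example 3 (The last term of (6) is sharp).* Let $X=\{0,R\}$ with $R>0$. Take $\Psi(x)=Rx/(2t)$ and $\hat x^1=R$. Both points of $X$ solve the regularized master problem, so we may take $x^2=R$. Then $\delta^1=0$, and the method stops for every positive tolerance. The error is $R^2/(2t)$, which equals the last term of (6) for $y=0$.

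Stabilized master problems are known not to provide global lower bounds directly; see [8] for their use in Benders decomposition. In the convex case, [2] relies on a growth condition to turn the same stopping test into an error bound of order $\delta_{\rm stop}$. Examples 1 and 3 are instances of this phenomenon.

## 4 Conclusions

Under (A1) and (A2), and for a positive tolerance, finite termination of the regularized method of [9] follows from inequality (5) and one convergent subsequence. The argument holds for any recovery heuristic and any positive proximal parameters. The accuracy announced in [9] does not hold for the last trial point with the regularized gap. It does hold, with no change to the iterations, if the method returns its final stability center and reports the unregularized gap.
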